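# Checking First-Order Optimality Conditions in Generalized Semi-Infinite Programming with Finitely Many Active Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückmann and Shapiro obtained first-order conditions for generalized semi-infinite problems in which a multiplier rule must hold for every choice of lower-level Lagrange multipliers. We ask what it costs to check all of these choices. We assume that there are finitely many active indices, say $m$, each satisfying the Mangasarian–Fromovitz constraint qualification. Fix one choice in the relative interior of the lower-level multiplier sets, and let $s$ be the dimension of the resulting polytope of normalized upper-level multipliers. For rational gradient data, both the necessary and the sufficient condition can be decided in time $(m+1)^s$ times a fixed polynomial in the input length. Thus, the test is polynomial if the upper-level multiplier is unique, however large the lower-level multiplier sets are. Under the strong exponential time hypothesis, the exponent cannot be lowered to $(1-\delta)s$ for any $\delta>0$, even with one lower-level variable. We also show that, if the rule holds for every choice, then a single support $I$ serves all relative interior choices, and all gradients associated with $I$ span at most $|I|-1$ dimensions.

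**Key Words.** Generalized semi-infinite programming, first-order optimality conditions, nonunique multipliers, reverse convex systems, computational complexity.

## 1. Introduction

We study the generalized semi-infinite problem

$$\min f(x),\qquad \text{s.t.}\quad g(x,y)\le 0,\quad y\in Y(x), \tag{1}$$

where $x\in\mathbb R^n$ and

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ 1\le i\le p;\ \ h_i(x,y)\le 0,\ p<i\le q\}.$$

Let $x^0$ be a local minimizer with finitely many active indices $y^1,\dots,y^m$, and let $L$ be the lower-level Lagrangian. Rückmann and Shapiro (Ref. 1) assumed a formula for the directional derivative of the lower-level optimal value. They showed that the Fritz John rule

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\lambda_l\nabla_xL(x^0,y^l,\alpha^l)=0,\qquad \lambda\ge0,\qquad \sum_{l=0}^m\lambda_l=1, \tag{2}$$

is then solvable for *every* choice of lower-level multipliers $\alpha^1,\dots,\alpha^m$. They also observed that this is restrictive: if $m=1$ and two multipliers give linearly independent gradients, then $\nabla f(x^0)=0$.

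Even if each lower-level multiplier set is a segment, there are $2^m$ extreme choices. Suppose that (2) has been solved for one choice. What does its solution set tell us about the other choices, and how much work is left to check them all?

The aim of this paper is to answer this question. Take the one choice in the relative interior of the multiplier sets, and let $s$ be the dimension of the solution set of (2). Under the assumptions of Section 2, and for rational gradient data of length $B$, all choices can be checked in time $(m+1)^sB^{O(1)}$. Under the strong exponential time hypothesis, the coefficient of $s$ in the exponent is optimal. So the cost is governed by the nonuniqueness of the *upper-level* multipliers, although the quantifier runs over the lower-level ones.

Section 2 contains the assumptions and the conditions to be checked. In Section 3, we extend the observation for $m=1$ to any finite number of active indices and give an explicit criterion for the case of a unique upper-level multiplier. Section 4 presents the test and Section 5 the lower bound.

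We now describe related work. A Fritz John rule for some choice of multipliers is proved in Ref. 2, and Ref. 3 extends the conditions of Ref. 1 to degenerate index sets. Checking all choices amounts to testing local minimality of a max–min of linear functions. Tian and So (Ref. 4) proved that this is coNP-hard. Ye (Ref. 5) gave algorithms for fixed dimension $n$, together with parameterized hardness results. For piecewise smooth functions, Griewank and Walther (Ref. 6) gave a polynomial test under linear independence of the kinks. Our test needs neither bounded dimension nor such independence.

Our proofs borrow from two other areas. The first is reverse convex programming, where an optimal point is recovered by reversing its active inequalities. This idea is due to Ueing (Ref. 7); see also Ref. 8. Bunin (Ref. 9) noted that the resulting enumeration is short for bounded, regular problems with few more constraints than variables. Our systems are homogeneous, partly strict, and possibly degenerate, and adding bounds on the variables would destroy that count.

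The second area is propositional logic. Tarsi's lemma (Ref. 10) states that a minimally unsatisfiable formula has more clauses than variables, and satisfiability is polynomial for bounded maximal deficiency (Ref. 11). Theorems 3.1 and 4.1 extend these two results to disjunctions of homogeneous linear inequalities; see Remark 4.1. Our way of discarding indices adapts the autarky reductions of Kullmann (Ref. 12).

We write $\operatorname{ri}V$ for the relative interior of $V$, and $d\perp V$ if $\xi^Td=0$ for all $\xi\in V$. Finitely many vectors $\xi_l$ in a subspace $W$ *positively span* $W$ if no nonzero $d\in W$ satisfies $\xi_l^Td\le0$ for all $l$. Equivalently, they span $W$ and satisfy a linear relation whose coefficients are all positive. This property is stable under small perturbations within $W$.

## 2. Basic Assumptions and Results

Let $v(x):=\sup\{g(x,y)\mid y\in Y(x)\}$, and fix $x^0$ with $v(x^0)=0$. The following assumptions are in force throughout.

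**Assumption A1.** The functions $f,g,h_i$ are continuously differentiable, and the sets $Y(x)$ are uniformly bounded near $x^0$.

**Assumption A2.** The set $\{y\in Y(x^0)\mid g(x^0,y)=0\}$ consists of finitely many points $y^1,\dots,y^m$. At each of them, the constraints defining $Y(x^0)$ satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ).

**2.1. Lower-Level Multipliers.** Put $L:=g-\sum_i\alpha_ih_i$ and

$$A_l:=\{\alpha\in\mathbb R^q\mid \nabla_yL(x^0,y^l,\alpha)=0;\ \ \alpha_i\ge0,\ \alpha_ih_i(x^0,y^l)=0,\ i>p\}.$$

By (MFCQ), each $A_l$ is a nonempty polytope (see Ref. 1, Section 2.2). With $N:=\{0,1,\dots,m\}$, define

$$V_0:=\{\nabla f(x^0)\},\qquad V_l:=\{\nabla_xL(x^0,y^l,\alpha)\mid\alpha\in A_l\},\quad l\ge1,$$

$$\varphi_l(d):=\min_{\xi\in V_l}\xi^Td,\qquad W_I:=\operatorname{span}\bigcup_{l\in I}V_l,\quad I\subset N.$$

For $l\ge1$, linear programming duality gives

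$$\varphi_l(d)=\max_{w\in\mathbb R^k}\{\nabla g^T(d,w)\mid \nabla h_i^T(d,w)=0,\ i\le p;\ \ \nabla h_i^T(d,w)\le0,\ i>p\text{ active}\}, \tag{3}$$

where all gradients are taken at $(x^0,y^l)$.

A *choice* is a tuple $\xi=(\xi_l)_{l\in N}$ with $\xi_l\in V_l$. It is a *vertex choice* if it comes from vertices of the sets $A_l$. For each $d$, some vertex choice attains all the minima $\varphi_l(d)$. A choice is *interior* if $\xi_l\in\operatorname{ri}V_l$ for all $l$. Multipliers $\alpha^l\in\operatorname{ri}A_l$ give an interior choice.

A linear function that attains its minimum over a convex set at a relative interior point is constant on that set. Hence,

$$\xi_l\in\operatorname{ri}V_l,\quad \varphi_l(d)\ge0,\quad d\not\perp V_l\qquad\Longrightarrow\qquad \xi_l^Td>0. \tag{4}$$

The upper-level multipliers of a choice form the polytope

$$\Lambda(\xi):=\Big\{\lambda\in\mathbb R^{m+1}\ \Big|\ \lambda\ge0,\ \sum_l\lambda_l=1,\ \sum_l\lambda_l\xi_l=0\Big\}.$$

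We denote by $\Lambda_I(\xi)$ the face on which $\lambda_l=0$ for all $l\notin I$.

**2.2. First-Order Conditions.** We consider the following three conditions.

- **(FJ)** No $d$ satisfies $\varphi_l(d)<0$ for all $l\in N$.
- **(KKT)** No $d$ satisfies $\varphi_0(d)<0$ and $\varphi_l(d)\le0$ for all $l\ge1$.
- **(SC)** No $d\ne0$ satisfies $\varphi_l(d)\le0$ for all $l\in N$.

Clearly, (SC) implies (KKT), which implies (FJ). By Gordan's theorem, (FJ) means that (2) is solvable for every choice. By the Farkas lemma, (KKT) means that it is always solvable with $\lambda_0>0$.

These conditions are linked to problem (1) by the formula

$$v'(x^0,d)=\max_{1\le l\le m}\varphi_l(d),\qquad d\in\mathbb R^n. \tag{5}$$

Suppose that (5) holds. Then (FJ) is necessary and (SC) is sufficient for $x^0$ to be a local minimizer. They are the two set inclusions of Theorem 4.1 in Ref. 1. Condition (KKT) says that $d=0$ solves the linearized problem (13) of that paper. We assume (5) only where this is stated.

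Arbitrary polytopes can occur as the sets $V_l$.

**Proposition 2.1.** Let $c\in\mathbb R^n$ and $a_{lj}\in\mathbb R^n$, $l=1,\dots,m$, $j=1,\dots,r$, be given. There is a problem (1) with smooth data, $k=1$, $p=0$, $q=r+2$, and $f(x)=c^Tx$ that satisfies (A1), (A2), and (5) at $x^0=0$, and for which

$$V_l=\operatorname{conv}\{a_{l1},\dots,a_{lr}\},\qquad v(x)=\max_{1\le l\le m}\varphi_l(x)\ \text{ near }0.$$

**Proof.** Let $\theta(y):=\pi^{-1}\sin\pi y$. Choose smooth maps $a_j$ with $a_j(y)=a_{lj}$ for $|y-l|\le1/4$. Put $g(x,y):=\theta(y)$ and

$$Y(x):=\{y\mid 1/2\le y\le m+1/2,\ \ \theta(y)-a_j(y)^Tx\le0,\ j=1,\dots,r\}.$$

The active indices at $0$ are $1,\dots,m$. Since $\theta'(l)=\pm1$, (MFCQ) holds there, and the multipliers of the $r$ active constraints fill the unit simplex. This gives $V_l$.

For small $x$, the maximum of $\theta$ over the feasible points with $|y-l|\le1/4$ is $\min_ja_{lj}^Tx$. All feasible points outside these intervals have $\theta(y)\le-\theta(1/4)$. The formula for $v$ follows, and with it (5). □

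## 3. Structure of the Fritz John Condition

Call a nonempty set $I\subset N$ *stationary* if no $d$ satisfies $\varphi_l(d)<0$ for all $l\in I$. Call it *irreducible* if, in addition, no proper subset is stationary. Thus, (FJ) holds iff an irreducible set exists.

**Theorem 3.1.** Let $I$ be irreducible. Then:

(i) $\dim W_I\le|I|-1$.

(ii) For every interior choice $\xi$, the vectors $\xi_l$, $l\in I$, positively span $W_I$. Moreover, $\Lambda_I(\xi)$ contains a vector with support exactly $I$, and

$$\dim\Lambda_I(\xi)=|I|-1-\dim W_I. \tag{6}$$

**Proof.** Let $d\in W_I$, $d\ne0$, and put $J:=\{l\in I\mid d\perp V_l\}$. Then $J\ne I$. By irreducibility, there is a vector $e$ with $\varphi_l(e)<0$ for all $l\in J$.

Suppose that $\varphi_l(d)<0$ for all $l\in I\setminus J$. For small $t>0$, continuity gives $\varphi_l(d+te)<0$ for these $l$. For $l\in J$, we have $\varphi_l(d+te)=t\varphi_l(e)<0$. This contradicts the stationarity of $I$.

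Hence, $\varphi_l(d)\ge0$ for some $l\in I\setminus J$, and (4) gives $\xi_l^Td>0$. This proves positive spanning. The linear relations among the $\xi_l$, $l\in I$, therefore form a space of dimension $|I|-\dim W_I$ that contains a positive vector. Normalizing gives the rest of (ii), and (i) follows from (6). □

Carathéodory's theorem gives a small support for each choice separately. In Theorem 3.1, the support is the same for all interior choices, and the dimension bound applies to the gradients of all choices together.

**Corollary 3.1.** Let $x^0$ be a local minimizer of (1) at which (5) holds. If $\dim W_J>|J|$ for every nonempty $J\subset\{1,\dots,m\}$, then $\nabla f(x^0)=0$.

**Proof.** Take an irreducible $I$, and put $J:=I\setminus\{0\}$. Then $\dim W_J\le|I|-1\le|J|$, so $J$ is empty. Hence, $I=\{0\}$ and $W_I=\{0\}$. □

For $m=1$, this is Proposition 3.2(ii) of Ref. 1. The corollary alone can also be derived from Rado's theorem on independent transversals.

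If the upper-level multiplier is unique for one interior choice, then Theorem 3.1 leads to an exact criterion.

**Theorem 3.2.** Suppose that $\Lambda(\bar\xi)=\{\bar\lambda\}$ for some interior choice $\bar\xi$, and let $I$ be the support of $\bar\lambda$. Then (FJ) holds iff both of the following conditions hold:

(a) $\dim W_I=|I|-1$.

(b) No interior choice has an upper-level multiplier whose support is a proper subset of $I$.

**Proof.** Assume (FJ). By Theorem 3.1, every irreducible set is the support of an element of $\Lambda(\bar\xi)$. So $I$ is irreducible, and (6) applied to $\bar\xi$ gives (a). By Theorem 3.1(ii), $\Lambda_I(\xi)$ is then a single point with support $I$ for every interior $\xi$. This gives (b).

Conversely, assume (a) and (b). Let $G$ be the set of interior choices with $\Lambda_I(\xi)\ne\emptyset$. It contains $\bar\xi$, and it is relatively closed because the unit simplex is compact.

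Let $\xi\in G$. By (b), the vectors $\xi_l$, $l\in I$, satisfy a relation with positive coefficients. There is no second, independent relation, since subtracting a suitable multiple of it would give a nonzero nonnegative relation with smaller support. By (a), these vectors therefore positively span $W_I$. This property is stable, so $G$ is relatively open.

The set of interior choices is convex, and hence equals $G$. Passing to limits gives $\Lambda_I(\xi)\neq\emptyset$ for every choice. □

A unique upper-level multiplier is compatible with lower-level gradient sets of full dimension.

**Example 3.1.** Let $m=n\ge2$ and $\rho>0$, and let $e_l$ denote the unit vectors. Use Proposition 2.1 to realize

$$\nabla f(x^0)=-(1,\dots,1),\qquad V_l=e_l+\rho[-1,1]^n.$$

There are $2^{n^2}$ vertex choices. For the centers $\bar\xi_l=e_l$, the upper-level multiplier is unique and has support $N$.

Here, $\varphi_l(d)=d_l-\rho\|d\|_1$ for $l\ge1$. Subject to $\|d\|_1=1$ and $\sum_ld_l\ge0$, the least value of $\max_ld_l$ is $1/(2n-2)$. It is attained when one coordinate is $-1/2$ and the others are equal. Thus, (SC) holds iff $\rho<1/(2n-2)$. In that case, $x^0$ is a local minimizer, $N$ is irreducible, and Theorem 3.1(i) holds with equality.

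## 4. Checking All Choices of Multipliers

The input consists of:

- the vector $\nabla f(x^0)$;
- the gradients of $g$ and of the active $h_i$ at each $(x^0,y^l)$;
- one interior choice $\bar\xi$.

All of these are assumed rational, with total encoding length $B$. If no interior choice is supplied, one can be found by linear programming. Put

$$s:=\dim\Lambda(\bar\xi),$$

with $s:=0$ if this polytope is empty. The number $s$ may depend on $\bar\xi$, and any interior choice may be used. Finding the active indices and verifying (5) are not part of the task.

**Theorem 4.1.** Each of (FJ), (KKT), and (SC) can be decided in time $(m+1)^sB^{O(1)}$, where the implied constant is absolute. If the condition fails, a direction violating it is found within the same time.

Call a rational object *short* if its encoding length is $B^{O(1)}$. We use the following standard facts (Ref. 13, Chapters 10, 13, and 14). Linear programs can be solved, and affine hulls of polyhedra computed, in polynomial time. Every nonempty face of a polyhedron with a short description contains a short point, and the bound on its length is explicit. In particular, vertex choices are short, and a short basis of any $W_I$ can be computed in polynomial time.

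**4.1. Nonstrict Systems.** For $0\le\epsilon<1$, contract $V_l$ toward $\bar\xi_l$ and put

$$\varphi_l^\epsilon(d):=(1-\epsilon)\varphi_l(d)+\epsilon\,\bar\xi_l^Td.$$

Then $\varphi_l(d)\le\varphi_l^\epsilon(d)\le\bar\xi_l^Td$. In the next proof, we release the indices from the fixed choice $\bar\xi$ one at a time. This provides the compactness needed for Ueing's argument without adding any inequalities.

**Lemma 4.1.** Let $\epsilon\in[0,1)$ be short, let $I\subset N$ be nonempty, and suppose that the vectors $\bar\xi_l$, $l\in I$, positively span $W_I$. In time $(m+1)^sB^{O(1)}$, one can find a short solution of

$$d\in W_I,\qquad d\ne0,\qquad \varphi_l^\epsilon(d)\le0,\quad l\in I, \tag{7}$$

or decide that (7) has no solution.

**Proof.** Let $r:=\dim W_I$. We may assume that $r\ge1$. Positive spanning implies (6) for $\bar\xi$, so

$$|I|-1-r\le s. \tag{8}$$

Write $I=\{l_1,\dots,l_M\}$. At stage $j=0,\dots,M$, put $\chi_l:=\varphi_l^\epsilon$ for $l\in\{l_1,\dots,l_j\}$, and $\chi_l(d):=\bar\xi_l^Td$ for the other $l\in I$. Define the closed cone

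$$U_j:=\{d\in W_I\mid\chi_l(d)\le0,\ l\in I\}.$$

Then $\{0\}=U_0\subset U_1\subset\dots\subset U_M$, and (7) asks for a nonzero point of $U_M$. It therefore suffices to search for a nonzero point of $U_j$ when $U_{j-1}=\{0\}$ is already known.

*Step 1: Compactness.* Put $a:=\bar\xi_{l_j}$. A point $d\in U_j$ with $a^Td\le0$ belongs to $U_{j-1}$. Hence, $a^Td>0$ on $U_j\setminus\{0\}$. Let

$$H:=\{d\in W_I\mid a^Td=1\}.$$

It follows that $U_j\cap H$ is compact, and that it is nonempty iff $U_j\ne\{0\}$.

*Step 2: Reversal of the active inequalities.* Suppose that $U_j\cap H$ is nonempty. Let $\hat d$ be its largest point in the lexicographic order $\preceq$ of $\mathbb R^n$, and put $J:=\{l\in I\mid\chi_l(\hat d)=0\}$. We claim that $|J|\ge r-1$ and that $\hat d$ is the lexicographically smallest point of

$$P_J:=\{d\in H\mid\chi_l(d)\ge0,\ l\in J\}.$$

Each $\chi_l$ is a minimum of finitely many linear functions. For $l\in J$, we can thus choose $\zeta_l$ with $\zeta_l^T\hat d=0$ and $\chi_l(d)\le\zeta_l^Td$ for all $d$. Suppose that

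$$e\in W_I,\qquad a^Te=0,\qquad \zeta_l^Te\le0,\quad l\in J. \tag{9}$$

Then $\hat d+te\in U_j\cap H$ for small $t>0$, and therefore $e\preceq0$.

If $|J|<r-1$, some $e\ne0$ satisfies (9) with equality throughout. Then $e\preceq0$ and $-e\preceq0$, which is impossible. So $|J|\ge r-1$.

Next, $\hat d\in P_J$. For any $d\in P_J$, we have $\zeta_l^Td\ge\chi_l(d)\ge0$ for $l\in J$. Thus, $e:=\hat d-d$ satisfies (9), and $\hat d\preceq d$. This proves the claim.

*Step 3: Enumeration.* For every $J\subset I$ with $|J|\ge r-1$, compute the lexicographic minimum of $P_J$, if it exists, and test whether it belongs to $U_j$. By Step 2, this finds a nonzero point of $U_j$ whenever there is one.

By (3), $P_J$ is the projection of a polyhedron with a short description, which uses at most one auxiliary vector $w$ for each $l\in J$. Its lexicographic minimum is obtained from $n$ successive linear programs. We discard $J$ if one of them is infeasible or unbounded. Their optimal sets are faces of this one polyhedron, so all optimal values are short. The membership test also requires only linear programs.

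By (8), $|I\setminus J|\le s+2$. Hence, at most $(s+3)(m+1)^{s+2}$ sets are examined at each of at most $m+1$ stages. Since $s\le m\le B$, the time bound follows. □

**4.2. Reduction of (KKT) to (FJ).** Write $c:=\nabla f(x^0)$. For $\eta>0$, let $(P_\eta)$ be problem (1) with $g$ replaced by $g+\eta(f-f(x^0))$. This leaves the active indices and the sets $A_l$ unchanged. For $l\ge1$, it replaces $V_l$ by $V_l+\eta c$, and we replace $\bar\xi_l$ by $\bar\xi_l+\eta c$.

**Lemma 4.2.** One can compute in polynomial time a short $\eta>0$ with the following properties.

(i) Problem (1) satisfies (KKT) iff $(P_\eta)$ satisfies (FJ). A short direction violating the latter yields, in polynomial time, one violating the former.

(ii) If (1) satisfies (SC), then so does $(P_\eta)$.

(iii) The parameter $s$ of $(P_\eta)$ is at most that of (1).

**Proof.** We can compute from $B$ a short integer $R$ with the following property. Whenever the system

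$$c+\sum_{l\ge1}\mu_l\xi_l=0,\qquad\mu\ge0, \tag{10}$$

is solvable for a vertex choice $\xi$, it has a solution with $\sum_l\mu_l<R$. Put $\eta:=1/R$. Such a solution gives

$$\Big(1-\eta\sum_{l\ge1}\mu_l\Big)c+\sum_{l\ge1}\mu_l(\xi_l+\eta c)=0, \tag{11}$$

where the first coefficient is positive. Hence, (KKT) for (1) implies (KKT), and thus (FJ), for $(P_\eta)$. Conversely, a direction violating (KKT) for (1) violates (FJ) for $(P_\eta)$.

Given $d$ violating (FJ) for $(P_\eta)$, compute a vertex choice attaining the minima $\varphi_l(d)$. Multiplication by $d$ shows that (11) is impossible for this choice, so (10) is unsolvable. A linear program then gives $d'$ with $c^Td'<0$ and $\xi_l^Td'\le0$ for $l\ge1$. This proves (i).

For (ii), let $c^Td\le0$ and $\varphi_l(d)+\eta c^Td\le0$ for all $l\ge1$. Since $(P_\eta)$ satisfies (KKT), we have $c^Td=0$. Then (SC) for (1) gives $d=0$.

For (iii), consider the injective linear map

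$$\lambda\mapsto\Big(\lambda_0+\eta\sum_{l\ge1}\lambda_l,\ \lambda_1,\dots,\lambda_m\Big).$$

It sends the cone of unnormalized upper-level multipliers of $(P_\eta)$ into that of (1). □

**4.3. Proof of Theorem 4.1.** We begin with (SC). By linear programming, look for $d\ne0$ with $\bar\xi_l^Td\le0$ for all $l\in N$. Such a vector violates (SC). If there is none, the $\bar\xi_l$ positively span $W_N=\mathbb R^n$, and we apply Lemma 4.1 with $I=N$ and $\epsilon=0$.

By Lemma 4.2, it remains to treat (FJ). If (FJ) fails, then the system $\xi_l^Td\le-1$, $l\in N$, is solvable for some vertex choice, and so it has a short solution. We can thus compute from $B$ a short positive integer $R$ such that, if (FJ) fails, some $d^*$ satisfies

$$\varphi_l(d^*)\le-1,\qquad|\bar\xi_l^Td^*|\le R,\qquad l\in N.$$

Put $\epsilon:=1/(R+2)$. Such a vector $d^*$ satisfies

$$\varphi_l^\epsilon(d^*)\le-(1-\epsilon)+\epsilon R<0,\qquad l\in N. \tag{12}$$

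Start with $I_1:=N$. Given a nonempty set $I_j$, we solve (7) for $I=I_j$ as follows. First, look by linear programming for a nonzero $d\in W_{I_j}$ with $\bar\xi_l^Td\le0$ for all $l\in I_j$. Such a vector solves (7). If there is none, Lemma 4.1 applies.

If (7) has no solution, then (FJ) holds, and we stop. Indeed, if (FJ) failed, the orthogonal projection of $d^*$ onto $W_{I_j}$ would satisfy (12) for all $l\in I_j$. It would therefore be nonzero and solve (7).

Otherwise, let $d^j$ be the solution found, and put

$$I_{j+1}:=\{l\in I_j\mid d^j\perp V_l\}.$$

This is a proper subset of $I_j$, because $0\neq d^j\in W_{I_j}$. Furthermore,

$$\varphi_l(d^j)<0,\qquad l\in I_j\setminus I_{j+1}, \tag{13}$$

since otherwise (4) and $\epsilon>0$ would give $\varphi_l^\epsilon(d^j)>0$.

After at most $m+1$ rounds, we have either confirmed (FJ) or reached the empty set. In the latter case, put

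$$d(t):=\sum_jt^jd^j.$$

Each $l\in N$ lies in exactly one difference $I_j\setminus I_{j+1}$. By (13), there is a short $\xi_l\in V_l$ with $\xi_l^Td^j<0$, while $\xi_l^Td^i=0$ for $i<j$. So the lowest nonzero coefficient of the polynomial $\xi_l^Td(t)$ is negative. Hence, $\varphi_l(d(t))<0$ for all $l\in N$ and all small $t>0$, and (FJ) fails.

Each $d^j$ is computed from the input and the set $I_j$ alone, so encoding lengths do not accumulate over the rounds. These polynomials therefore have short coefficients, and a suitable short $t$ can be computed. The total time is $(m+1)^sB^{O(1)}$. □

**Remark 4.1.** Let $F(x)=\max_{1\le l\le m}\min_ja_{lj}^Tx$ with rational $a_{lj}$. Apply Proposition 2.1 to the problem of minimizing $x_0$ subject to $F(x)-x_0\le0$. Condition (FJ) then says that $0$ minimizes $F$. Theorem 4.1 decides this in time $(m+1)^sB^{O(1)}$, where $s$ can be taken as the dimension of the polytope of weights expressing $0$ as a convex combination of the barycenters of the sets $\{a_{lj}\}_j$.

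In particular, represent the $l$th clause of a Boolean formula by the vectors $-e_i$ for its positive literals and $e_i$ for its negative literals. Then (FJ) means unsatisfiability, and Theorem 3.1(i) becomes Tarsi's lemma. The maximal deficiency is the number of clauses missed by a maximum matching of clauses to variables. In place of the barycenters, use positive weights with at least $2/3$ on each matched literal. Diagonal dominance shows that $s$ is at most the maximal deficiency, which recovers the polynomial-time result of Ref. 11.

## 5. Optimality of the Exponent

For Boolean formulas, the maximal deficiency can be removed from the degree of the polynomial (Ref. 14). We show that nothing similar should be expected for $s$.

The strong exponential time hypothesis (SETH, Ref. 15) asserts that there is no $\delta>0$ such that, for every fixed clause length, satisfiability in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$. Our reduction uses the familiar device of splitting the variables into blocks; see Ref. 16.

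**Theorem 5.1.** Assume SETH. There are no constants $\delta\in(0,1)$ and $K$ and no function $\Gamma$ such that any one of (FJ), (KKT), (SC) can be decided in time

$$\Gamma(s)\,(m+1)^{(1-\delta)s}B^K. \tag{14}$$

This remains true for problems with all of the following properties:

(a) $k=1$, $q=4$, and each $A_l$ is a segment.

(b) Formula (5) holds.

(c) Some $d$ satisfies $\xi^Td<0$ for all $\xi\in V_1\cup\dots\cup V_m$.

(d) Each of the three conditions is equivalent to local optimality of $x^0$.

**Proof.** Let $\Phi$ be a formula in conjunctive normal form with $\nu$ variables and $\gamma\ge1$ nonempty clauses. For an integer $\kappa\le\nu$, split the variables into nonempty blocks $X_1,\dots,X_\kappa$ of size at most $\lceil\nu/\kappa\rceil$.

*Step 1: A homogeneous system.* Introduce the following real variables:

- a variable $\tau$;
- $u_{it}$ for each truth assignment $t$ of the block $X_i$;
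- $z_b$ for each Boolean variable $b$;
- $w_{Cj}$ for the $j$th literal $\ell_{Cj}$ of each clause $C$.

For a literal $\ell$ whose variable lies in $X_i$, let $[\ell]$ be the sum of the $u_{it}$ over all assignments $t$ that make $\ell$ true. Consider the system

$$-u_{it}\le0,\qquad z_b-\max\{[b],[\neg b]\}\le0,\qquad w_{Cj}-\max\Big\{0,\ [\ell_{Cj}]-\sum_{j'<j}[\ell_{Cj'}]\Big\}\le0, \tag{15}$$

$$\sum_{i,t}u_{it}-\kappa\tau\le0,\qquad |X_i|\tau-\sum_{b\in X_i}z_b\le0\ \ (i=1,\dots,\kappa),\qquad\gamma\tau-\sum_{C,j}w_{Cj}\le0. \tag{16}$$

Every left-hand side is the minimum of two linear functions, possibly equal. Every solution has $\tau\ge0$. If $\tau=0$, then $u=0$. In that case (15) gives $z\le0$ and $w\le0$, and (16) forces $z=0$ and $w=0$.

Now consider a solution with $\tau=1$, and put $\sigma_i:=\sum_tu_{it}$. For $b\in X_i$, we have $[b]+[\neg b]=\sigma_i$. Therefore,

$$|X_i|\le\sum_{b\in X_i}\max\{[b],[\neg b]\}\le|X_i|\sigma_i.$$

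Since $\sum_i\sigma_i\le\kappa$, it follows that every $\sigma_i$ equals $1$ and every $[b]$ lies in $\{0,1\}$. The numbers $[b]$ thus define a truth assignment.

The maximum that bounds $w_{Cj}$ in (15) equals $1$ if $\ell_{Cj}$ is the first true literal of $C$, and $0$ otherwise. By the last inequality in (16), all clauses are satisfied.

Conversely, a satisfying assignment gives a solution with $\tau=1$. Put $u_{it}=1$ if $t$ is its restriction to $X_i$, put $u_{it}=0$ otherwise, and take $z$ and $w$ as large as (15) permits.

*Step 2: The semi-infinite problem.* Use Proposition 2.1 with the objective $-\tau$ and with the left-hand sides of (15)–(16) as the functions $\varphi_l$, $l\geq1$. By Step 1, (SC) holds if $\Phi$ is unsatisfiable, and (KKT) fails if $\Phi$ is satisfiable.

Pass to $(P_\eta)$ by Lemma 4.2. Denote its functions by $\tilde\varphi_0,\dots,\tilde\varphi_{m'}$, and let $F$ be their maximum. If $\Phi$ is unsatisfiable, then $F(x)>0$ for all $x\ne0$. If $\Phi$ is satisfiable, then $F$ takes a negative value.

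Finally, use Proposition 2.1 with $r=2$ to realize the problem

$$\min x_0,\qquad\text{s.t.}\quad\tilde\varphi_l(x)-x_0\le0,\quad l=0,\dots,m', \tag{17}$$

near the origin. Properties (a) and (b) hold by construction, and the direction of increasing $x_0$ gives (c).

If $\Phi$ is unsatisfiable, the only feasible point of (17) with $x_0\le0$ is the origin. So (SC) holds and the origin is a minimizer. If $\Phi$ is satisfiable, take $x$ with $F(x)<0$ and put $x_0:=F(x)/2$. This direction violates (FJ) and generates a feasible descent ray. Thus, (d) holds, and each of the three conditions is equivalent to the unsatisfiability of $\Phi$.

*Step 3: The parameter and the size.* Let $n'$ be the number of variables in Step 1. There are $n'-1$ inequalities in (15) and $\kappa+2$ in (16). The realization of (17) therefore has $n=n'+1$ variables and $m=n+\kappa+1$ active indices.

Order the variables as $\tau,u,z,w$. For any choice, the gradient of $-\tau$ and the vectors belonging to (15) form a triangular matrix with diagonal entries $\pm1$. Passing to $(P_\eta)$ preserves this form. In (17), the objective contributes the additional direction $x_0$, so every choice has rank $n$. Taking midpoints as the interior choice, we obtain

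$$s\le m-n=\kappa+1.$$

Moreover, $m\le2^{\nu/\kappa}|\Phi|^{O(1)}$. Both $B$ and the construction time are $m^{O(1)}$, with exponents independent of $\kappa$.

Suppose that an algorithm with running time (14) exists. For fixed $\kappa$, it decides $\Phi$ in time

$$O\big(m^{(1-\delta)(\kappa+1)+K'}\big),$$

where $K'$ does not depend on $\kappa$. Fix $\kappa$ so large that this exponent is at most $(1-\delta/2)\kappa$. Satisfiability is then decidable in time $2^{(1-\delta/2)\nu}$ times a polynomial in $|\Phi|$. This contradicts SETH. □
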